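\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corlry}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{Sharp Update and Sample Bounds for\\ Tunable Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pham Ngoc and Wiklicky proved that a tunable quantum neural network learns any Boolean function of $n$ bits in at most $n+1$ updates, provided that an ideal operation lists all the misclassified inputs before each update. We remove the ideal operation and determine how many updates their rule needs. Suppose that each update measures about $\lambda N$ copies of the uniform superposition, where $N=2^n$. If $\lambda=\alpha n$ for any fixed $\alpha>0$, a constant number of updates suffices. For almost all targets, and outside a discrete set of values of $\alpha$, this number is exactly $2\ell$, where $\ell$ is the least positive integer with $\ln(\ell+1)/\ell<\alpha$. If $1\le\lambda=o(n)$, it is asymptotic to $L+\min(L,n)$, where $L=(n/\lambda)\ln(n/\lambda)$. We then give a second rule that learns any function in two updates from $\frac12N\ln N+O(N)$ copies, measured one at a time. This is half the classical cost, and no learner can save more than $0.35N$ further copies, even with entangled measurements.
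\end{abstract}

\section{Introduction}
Training a quantum circuit has two costs: the number of times its gates are updated, and the number of states that are measured to decide on these updates. The tunable quantum neural networks of Pham Ngoc and Wiklicky \cite{PW20} offer a setting in which both can be studied exactly. These circuits of multi-controlled $\mathbf X$ gates mirror the algebraic normal form of a Boolean function \cite{YM04}. They are trained by a local rule, which switches the gate indexed by $u$ whenever the input $u$ is misclassified. The main theorem of \cite{PW20} states that, given a superposition of all $N=2^n$ inputs, this rule finds any target in at most $n+1$ updates. The theorem assumes an operation $qt$ that never overlooks a misclassified input, and the implementation proposed for $qt$ takes of the order of $2^{2^n}$ copies.

Later works on this architecture measure the input register and use amplitude amplification, for PAC learning \cite{PTW22} and for exact learning \cite{PW23}; see also the thesis \cite{P23}. For unrestricted learners, recovering an arbitrary function from classical uniform examples is a coupon collector problem and takes about $N\ln N$ examples. Zhou and Leditzky \cite{ZL26} reduce the corresponding quantum problem to the mixing of a random walk. Together with the cutoff on the hypercube \cite{DGM90}, their reduction yields $\frac12N\ln N+O(N)$ copies, by means of one entangled measurement on all of them. Oliveira \cite{O26} treats the opposite regime, where an arbitrary function is learnt with a small advantage from few copies.

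Here we weaken the hypothesis of the theorem of \cite{PW20} and strengthen its conclusion. With an ideal $qt$, two updates are enough. This was observed numerically in \cite{PW20} and follows at once from the classical fact that the M\"obius transform is an involution. We claim no novelty for it, particularly as we could not consult the full texts of \cite{PW23,P23}. Our main result, Theorem \ref{th:main}, shows how much of this cancellation survives when $qt$ overlooks inputs. A constant number of updates suffices even if $N^{0.99}$ random inputs are overlooked at every update. We prove matching upper and lower bounds, including the leading constant, down to $N$ copies per update. In particular, the bound $n+1$ already holds with $(2+\epsilon)N\ln n$ copies per update, and it fails with $(2-\epsilon)N\ln n$.

We then allow the rule to change and minimise the total number of copies. Theorem \ref{th:two} reaches $\frac12N\ln N+O(N)$ with two updates, applying $O(n)$ additional gates to each copy and keeping no quantum memory. It combines the complement sampling of Benedetti, Buhrman and Weggemans \cite{BBW25} with a projection from the quantum coupon collector \cite{ABC20}.

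Throughout, the superposition presented to the network is fixed. A learner that may choose its queries is in a different model, where $N/2+O(\sqrt N)$ queries suffice \cite{vD98}.

\section{The Algebraic Normal Form and Tunable Networks}
Let $\B=\{0,1\}$. We order $\B^n$ coordinatewise and view Boolean functions as vectors over $\F$ indexed by $\B^n$. Define two matrices over $\F$ by
$$
\T_{x,u}=1\iff u\le x,\qquad \A=\T+\I .
$$
Thus $\A_{x,u}=1$ exactly when $u<x$. Column $u$ of $\T$ is the monomial $\prod_{i:u_i=1}x_i$, so $\T c$ is the function whose algebraic normal form has coefficients $c$. The following fact is classical.

\begin{lemma}\label{lem:T}
We have $\T^2=\I$, $\A^2=0$ and $\A\T=\T\A=\A$.
\end{lemma}
\begin{proof}
The entry $(\T^2)_{x,u}$ is the parity of the number of $w$ with $u\le w\le x$. This number is odd exactly when $u=x$. The other identities follow by expanding $\A=\T+\I$.
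\end{proof}

Let $\mathbf C_u$ be the $\mathbf X$ gate on a read-out qubit that is controlled by the input qubits $i$ with $u_i=1$. The network with gate vector $c$ is $\mathbf{TNN}=\prod_u\mathbf C_u^{c_u}$. It adds $(\T c)(x)$ to the read-out qubit. The target $f$ is given by the oracle $\mathbf O(f)\ket x\ket b=\ket x\ket{b+f(x)}$. For a superposition $\ket\Psi=\sum_xa_x\ket x\ket0$, a \emph{copy} is the state
\begin{equation}\label{eq:copy}
\mathbf O(f)\,\mathbf{TNN}\ket\Psi=\sum_{x\in\B^n}a_x\ket x\ket{e(x)},\qquad e=f+\T c .
\end{equation}
We call $x$ an \emph{error} when $e(x)=1$.

\section{Learning Algorithm}
The algorithm of \cite{PW20} starts from $c_0=0$, so that $e_0=f$. At update $t$, the operation $qt$ inspects some inputs and reports the errors among them. The gate of each reported input is then switched. Put $M_t(x)=1$ if $x$ is \emph{missed}, that is, not inspected at update $t$, and $M_t(x)=0$ otherwise. Regarding $M_t$ as a diagonal matrix, we have $c_t=c_{t-1}+(\I+M_t)e_{t-1}$. Therefore
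\begin{equation}\label{eq:matrix}
e_t=(\A+\T M_t)\,e_{t-1},
\end{equation}
or, in coordinates,
\begin{equation}\label{eq:coord}
e_t(x)=M_t(x)e_{t-1}(x)+\sum_{u<x}\bigl(1+M_t(u)\bigr)e_{t-1}(u).
\end{equation}

\subsection{Example}
Let $n=2$ and let $f$ be the indicator of $00$. If nothing is missed, the successive sets of errors are
$$
\{00\}\to\{01,10,11\}\to\varnothing .
$$
If the only miss is that of $01$ at the second update, they become
$$
\{00\}\to\{01,10,11\}\to\{01,11\}\to\{11\}\to\varnothing .
$$
A single miss has cost two updates and has broken the bound $n+1$.

\subsection{Proof of Termination with an Ideal Operation}
The ideal $qt$ misses exactly the \emph{absent} inputs, those with $a_x=0$. The algorithm halts when it reports nothing. If no input is absent, the network then expresses $f$.

\begin{thrm}\label{th:ideal}
Let $h$ be the largest size of a chain of absent inputs. With the ideal $qt$, the algorithm halts after at most $h+2$ updates. For each $0\le h\le n-1$, some superposition and target attain this bound.
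\end{thrm}
\begin{proof}
All the $M_t$ equal one projection $Q$. Let $P=\I+Q$. Equation (\ref{eq:matrix}) gives $Pe_t=P\A Pe_{t-1}$, and Lemma \ref{lem:T} gives $\A P\A=\A Q\A$. Hence
$$
Pe_t=P\A(Q\A)^{t-1}Pf .
$$
The $(y,x)$ entry of $\A(Q\A)^{t-1}$ is the parity of the number of chains $x<w_1<\dots<w_{t-1}<y$ in which every $w_i$ is absent. For $t=h+2$ there are none.

For sharpness, let the absent inputs form a chain of size $h$ that avoids $0^n$ and $1^n$, and let $f$ be the indicator of $0^n$. The same formula gives $e_{h+1}(1^n)=1$.
\end{proof}

\section{The Operation $qt$ with Finitely Many Copies}
We now implement $qt$ by measuring copies (\ref{eq:copy}) in the computational basis. As in \cite{PTW22}, the input register is measured as well as the read-out qubit. An input is inspected if it occurs among the outcomes. The distribution of the measured input depends neither on $f$ nor on the network, so $M_1,M_2,\dots$ are independent of each other and of $f$. The number of updates is
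$$
\tau=\min\{t: e_t=0\}.
$$
We count a round even if it reports nothing. Note that $e_t=0$ for all $t\ge\tau$, so running additional rounds does no harm.

\subsection{Upper Bounds}
The first bound below rests on the fact that an error can only be transmitted through two consecutive updates by way of a missed input.

\begin{lemma}\label{lem:upper}
Suppose that each input is missed with probability at most $q\le1$ at each update. For every target $f$ and all integers $\ell\ge1$ and $k\ge n$,
$$
\Pr(\tau>2\ell)\le(\ell+1)^n(2q)^\ell,\qquad
\Pr(\tau>k)\le(k+2)^nq^{k-n}.
$$
\end{lemma}
\begin{proof}
There are $(\ell+1)^n$ sequences $w_1\le\dots\le w_\ell$ in $\B^n$, since each coordinate is determined by the index at which it becomes $1$, if any. By Lemma \ref{lem:T},
$$
(\A+\T M_{2i})(\A+\T M_{2i-1})=\A M_{2i-1}+\T M_{2i}\A+\T M_{2i}\T M_{2i-1}.
$$
The $(y,x)$ entry of this matrix vanishes unless some $w$ with $x\le w\le y$ is missed at update $2i-1$ or $2i$. Thus $e_{2\ell}\ne0$ requires a sequence $w_1\le\dots\le w_\ell$ in which $w_i$ is missed at update $2i-1$ or $2i$. A given sequence has this property with probability at most $(2q)^\ell$. This proves the first bound.

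If $e_k\neq0$, following (\ref{eq:coord}) backwards gives $x_0\le\dots\le x_k$ such that $M_t(x_t)=1$ whenever $x_t=x_{t-1}$. There are $(k+2)^n$ nondecreasing sequences of this length, and each has at least $k-n$ steps with $x_t=x_{t-1}$. This proves the second bound.
\end{proof}

With $m$ copies per update and $p=\min_x|a_x|^2$, we may take $q=\ee^{-mp}$. This gives a bound for arbitrary amplitudes and every $n$.

\begin{corlry}\label{cor:any}
Let all the amplitudes be nonzero. Any target is learnt within $2\ell$ updates with probability at least $1-\delta$ if the number of copies per update satisfies
$$
m\ge\frac1p\left(\ln2+\frac{n\ln(\ell+1)+\ln(1/\delta)}{\ell}\right).
$$
\end{corlry}

\subsection{Lower Bounds}
From now on the superposition is uniform. By \emph{sampling at rate $\lambda$} we mean that the number of copies at each update is an independent Poisson variable of mean $\lambda N$. All the $M_t(x)$ are then independent Bernoulli variables of mean $q=\ee^{-\lambda}$. We assume $\lambda\ge1$, so that $q<\frac12$, and we put
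$$
L=\frac n\lambda\ln\frac n\lambda .
$$
The phrase ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

A chain of misses does not by itself keep an error alive, because the contributions of different chains may cancel modulo $2$. The next two lemmas overcome this cancellation, for high and low rates respectively.

\begin{lemma}\label{lem:high}
Let $f$ be uniformly random. Then $\Pr(\tau\le1)\le2^{-N/2}$. Moreover, let $j,b\ge1$ be integers, let $d=(j+1)b\le n$, and put $K=d!/(b!)^{j+1}$. If $Kq^j\ge1$, then
$$
\Pr(\tau\le2j+1)\le\exp\bigl(-2^{\,n-d-3j-2}\bigr).
$$
\end{lemma}
\begin{proof}
See Appendix \ref{ap:proofs}.
\end{proof}

\begin{lemma}\label{lem:low}
Let $f$ be uniformly random, and fix $C>0$ and $0<\epsilon<\frac16$. If $1\le\lambda\le C\ln n$, then with high probability
$$
\tau\ge(1-5\epsilon)\bigl(L+\min(L,n)\bigr).
$$
\end{lemma}
\begin{proof}
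See Appendix \ref{ap:proofs}.
\end{proof}

\subsection{The Number of Updates}
Let $\alpha_0=\infty$ and $\alpha_\ell=\ln(\ell+1)/\ell$ for $\ell\ge1$. This sequence decreases to $0$. We can now state the main result.

\begin{thrm}\label{th:main}
Run the algorithm at rate $\lambda=\lambda(n)$ on a uniformly random target.
\begin{enumerate}
\item[(i)] If $\lambda/n\to\alpha$ with $\alpha_\ell<\alpha<\alpha_{\ell-1}$, then $\tau=2\ell$ with high probability.
\item[(ii)] If $1\le\lambda=o(n)$, then with high probability
$$
\tau=(1+o(1))\bigl(L+\min(L,n)\bigr).
$$
\end{enumerate}
In both cases the upper bound on $\tau$ holds uniformly for every target.
\end{thrm}
\begin{proof}
\emph{Upper bounds.} In (i), we have $(\ell+1)^n(2q)^\ell\to0$ because $\alpha>\alpha_\ell$, and Lemma \ref{lem:upper} applies.

In (ii), fix $\epsilon>0$. Note that $L\to\infty$ and $\ln L\sim\ln(n/\lambda)$, so that $n\ln L\sim\lambda L$. If $\lambda\ge\ln n$, then $L\le n$. We apply the first bound of Lemma \ref{lem:upper} with $\ell=\lceil(1+\epsilon)L\rceil$. Its logarithm is
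$$
n\ln(\ell+1)-\ell(\lambda-\ln2)=-(\epsilon+o(1))\lambda L\to-\infty .
$$
If $\lambda<\ln n$, then $\min(L,n)\sim n$. We apply the second bound with $k=n+\lceil(1+\epsilon)L\rceil$. Since $n\ln(k+2)\sim n\ln n\sim\lambda L$, its logarithm is again $-(\epsilon+o(1))\lambda L$.

\emph{Lower bounds.} We first show that for integers $j=j(n)$,
\begin{equation}\label{eq:crit}
1\le j=o(n),\quad\limsup_{n\to\infty}\frac{\lambda j}{n\ln(j+1)}<1
\quad\Longrightarrow\quad\Pr(\tau\le2j+1)\to0 .
\end{equation}
Let $d$ be the largest multiple of $j+1$ not exceeding $n-3j-\sqrt n$, so that $d\sim n$. There are $\binom{d+j}{j}=\ee^{o(n)}$ multinomial coefficients of $d$ with $j+1$ parts. Their sum is $(j+1)^d$ and the largest is $K$. Hence $\ln K\ge(1-o(1))\,n\ln(j+1)\ge\lambda j$ for large $n$. Lemma \ref{lem:high} now gives (\ref{eq:crit}).

In (i), use the first assertion of Lemma \ref{lem:high} if $\ell=1$, and (\ref{eq:crit}) with $j=\ell-1$ otherwise. In (ii), by passing to subsequences we may assume that $\lambda/\ln n$ is bounded or tends to infinity. The first case is Lemma \ref{lem:low}. In the second case $L=o(n)$, and (\ref{eq:crit}) applies with $j=\lfloor(1-\epsilon)L\rfloor$.
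\end{proof}

\begin{ex}
The first thresholds are $\alpha_1\approx0.693$, $\alpha_2\approx0.549$ and $\alpha_3\approx0.462$. At the rates $0.7n$, $0.6n$ and $0.5n$, almost every target therefore takes exactly $2$, $4$ and $6$ updates respectively, with high probability.
\end{ex}

If $\lambda=\gamma\ln n$ for a constant $\gamma>0$, then $L\sim n/\gamma$. This locates the rate at which the bound of \cite{PW20} begins to hold.

\begin{corlry}
Let $\lambda=\gamma\ln n$. If $\gamma>2$, every target is learnt in at most $(2/\gamma+o(1))n<n+1$ updates with high probability. If $\gamma<2$, a random target needs more than $n+1$ updates with high probability.
\end{corlry}

For $\lambda\ge2\ln n$ one may also keep the original stopping test, which halts at the first empty report. A round that starts with an error reports nothing with probability at most $q\le n^{-2}$. Over the $O(n)$ rounds needed, a premature stop thus has probability $O(1/n)$.

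\section{Learning with the Fewest Copies}
A learner that measures in the computational basis needs $N\ln N-O(N)$ copies to succeed with constant probability. This follows from the coupon collector bound, because each input that it never sees halves its chance of identifying a random target. We now halve this cost by changing the measurement and the update.

\subsection{Detecting Errors Twice as Often}
The part of a copy with read-out $0$ also carries information on the errors, since they are the inputs that it lacks. Let $\ket+=N^{-1/2}\sum_x\ket x$. For $\kappa\in\{1,2\}$, the operation $qt_\kappa$ treats one copy as follows.
\begin{itemize}
\item Measure the read-out qubit.
\item If the result is $0$, apply $\I-\kappa\ket+\bra+$ to the input register. For $\kappa=2$ this is a unitary reflection. For $\kappa=1$ it is one outcome of a projective measurement, and the copy is discarded on the other outcome.
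\item Measure the input register and report the result.
\end{itemize}
Both operations take $O(n)$ elementary gates and ancillas. The reflection is that of \cite{BBW25} and is suited to an error density close to $\frac12$. The projection is that of \cite{ABC20} and is suited to a density close to $0$. Nayak and Sinha \cite{NS24} use measurements of the latter kind adaptively for a variant of the quantum coupon collector.

\begin{lemma}\label{lem:report}
Suppose that there are $\mu N$ errors, and let $\beta=\kappa(1-\mu)-1$. Then $qt_\kappa$ reports a given error with probability $(1+(1+\beta)^2)/N$, and any other given input with probability $\beta^2/N$.
\end{lemma}
\begin{proof}
Treat $e(x)$ as a real number. The branch with read-out $1$ reports $x$ with probability $e(x)/N$. The other branch has amplitudes $(1-e(x))/\sqrt N$, and its inner product with $\ket+$ is $1-\mu$. After $\I-\kappa\ket+\bra+$ is applied, its amplitude at $x$ is $-(e(x)+\beta)/\sqrt N$. Adding the probabilities of the two branches gives the result.
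\end{proof}

\subsection{Two Updates}
We want $\beta$ to be small for every copy. A random initial network makes the error density close to $\frac12$, whatever the target. A sufficiently long first phase then takes it directly to nearly $0$. To act on a vector $v$ of reports, we add $\T v$ to $c$. By Lemma \ref{lem:T}, this replaces $e$ by $e+v$. Algorithm \ref{alg:two} gathers these steps.

\begin{algorithm}[h]
Draw the gate vector $c$ uniformly at random\;
$m_1\leftarrow\lceil\frac13N\ln N\rceil$\;
Apply $qt_2$ to $m_1$ copies and let $v$ indicate the inputs reported at least once\;
$c\leftarrow c+\T v$\;
Apply $qt_1$ to $m-m_1$ new copies and let $v$ indicate the inputs reported at least once\;
$c\leftarrow c+\T v$\;
\caption{Learning in two updates from $m$ copies}
\label{alg:two}
\end{algorithm}

\begin{thrm}\label{th:two}
Fix a real number $z$ and let $m=\lceil\frac N2(\ln N+z)\rceil$. For every target, the probability that Algorithm \ref{alg:two} ends with a network expressing the target is $\exp(-\ee^{-z}/2)+o(1)$.
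\end{thrm}
\begin{proof}
The initial error vector is uniform, so the success probability does not depend on $f$. In the first phase, $\beta=1-2\mu$ has mean $0$ and variance $1/N$. Hence $|\beta|\le N^{-2/5}$ with high probability. Condition on an initial error vector with this property.

By Lemma \ref{lem:report}, the expected number of false reports is at most $m_1\beta^2=o(N^{1/3})$. A given error is reported by each copy with probability $p_1=(2+O(N^{-2/5}))/N$. It therefore stays unreported with probability $(1-p_1)^{m_1}\sim N^{-2/3}$. These events are pairwise negatively correlated, since $(1-2p_1)^{m_1}\le(1-p_1)^{2m_1}$. The number of unreported errors thus has mean $(\frac12+o(1))N^{1/3}$ and variance at most its mean. By the inequalities of Markov and Chebyshev, the number of errors after the first update is, with high probability,
$$
W=\left(\tfrac12+o(1)\right)N^{1/3}.
$$

Condition on such an outcome. In the second phase $\beta=-W/N=O(N^{-2/3})$. The expected number of false reports is at most $m\beta^2=o(1)$. Each error is reported by each copy with probability $p_2=(2+O(N^{-2/3}))/N$. For fixed $r$, the $r$-th factorial moment of the number of unreported errors is
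$$
W(W-1)\cdots(W-r+1)\,(1-rp_2)^{m-m_1}\sim\bigl(WN^{-1/3}\ee^{-z}\bigr)^r\to\bigl(\ee^{-z}/2\bigr)^r .
$$
This number therefore converges in distribution to a Poisson variable of mean $\ee^{-z}/2$. The algorithm succeeds exactly when this number is zero and the second phase makes no false report.
\end{proof}

\subsection{Optimality}
The network is known to the learner and commutes with $\mathbf O(f)$. Any procedure that consumes $m$ copies, with any number of updates, is therefore a measurement of $\ket{\psi_f}^{\otimes m}$, where $\ket{\psi_f}=N^{-1/2}\sum_x\ket x\ket{f(x)}$. The location of the threshold for such measurements follows from \cite{ZL26,DGM90}. To compare the terms of order $N$, we use the following explicit bound.

\begin{lemma}\label{lem:opt}
With $m$ as in Theorem \ref{th:two}, no measurement of $\ket{\psi_f}^{\otimes m}$ identifies a uniformly random $f$ with probability greater than $\exp(-\ee^{-z}/4)+o(1)$.
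\end{lemma}
\begin{proof}
See Appendix \ref{ap:proofs}.
\end{proof}

The limits in Theorem \ref{th:two} and Lemma \ref{lem:opt} differ by a shift of $\ln2$ in $z$, which gives the following.

\begin{corlry}
For any fixed success probability in $(0,1)$, Algorithm \ref{alg:two} needs $\frac12N\ln N+O(N)$ copies. This exceeds the minimum over all learners by at most $(\frac12\ln2+o(1))N$, which is less than $0.35N$ for large $n$.
\end{corlry}

\section{Conclusion}
We have replaced the bound of $n+1$ ideal updates by a sharp trade-off between updates and copies for the same local rule. A constant number of updates suffices at any rate proportional to $n$, a sublinear number suffices at any rate much larger than $\ln n$, and the bound $n+1$ is crossed at the rate $2\ln n$. With a different rule, two updates and single-copy measurements match the best entangled learner up to $O(N)$ copies.

Two questions remain. The first is the number of updates at rates below $1$ and at the critical rates $\alpha_\ell n$. The second is whether single-copy measurements can close the gap between $\exp(-\ee^{-z}/2)$ and $\exp(-\ee^{-z}/4)$.

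\appendix
\section{Proofs}\label{ap:proofs}
In the first two proofs we write
$$
M_t(x)=Y_t(x)R_t(x),
$$
where $Y_t(x)$ and $R_t(x)$ are Bernoulli variables of means $2q$ and $\frac12$, all independent.

\begin{proof}[Proof of Lemma \ref{lem:high}]
\emph{Reduction to a subcube.} Let $\Pi=(\A+\T M_k)\cdots(\A+\T M_1)$. We have $\tau\le k$ exactly when $\Pi f=0$, so
$$
\Pr(\tau\le k)=\E\,2^{-\operatorname{rank}\Pi}.
$$
Group the inputs according to their first $n-d$ bits, in lexicographic order. Every factor of $\Pi$ is then block lower triangular. The $2^{n-d}$ diagonal blocks of $\Pi$ are independent copies of the analogous product $\Pi'$ on $\B^d$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Consequently
\begin{equation}\label{eq:blocks}
\Pr(\tau\le k)\le\left(1-\tfrac12\Pr(\Pi'\ne0)\right)^{2^{n-d}}.
\end{equation}
For $k=d=1$, the first column of $\Pi'$ has entries $M_1(0)$ and $1+M_1(0)$, so $\Pi'\ne0$. This proves the first assertion. For the second, let $k=2j+1$. By (\ref{eq:blocks}), it is enough to show that $\Pr(\Pi'\ne0)\ge2^{-3j-1}$.

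\emph{Chains give monomials.} Let $g$ be the $(1^d,0^d)$ entry of $\Pi'$. It is a multilinear polynomial of degree at most $k$ in the variables $M_t(w)$, since each of its monomials contains at most one variable from each update. The monomials that use exactly the updates $2,4,\dots,2j$ come from the single term
$$
\A(\T M_{2j})\A\cdots\A(\T M_2)\A=\A M_{2j}\A\cdots\A M_2\A .
$$
Hence, for every chain $0^d<w_1<\dots<w_j<1^d$, the monomial $\prod_iM_{2i}(w_i)$ has coefficient $1$ in $g$.

Call such a chain \emph{regular} if $w_i$ has Hamming weight $ib$ for every $i$. There are
$$
K=\prod_{i=0}^{j-1}\binom{d-ib}{b}
$$
regular chains. Let $X$ count those for which $Y_{2i}(w_i)=1$ for every $i$. Fixing $Y$ turns $g$ into a polynomial in $R$, obtained by deleting some monomials and renaming the variables. If $X>0$, this polynomial is nonzero. A nonzero multilinear polynomial over $\F$ of degree at most $k$ equals $1$ on at least a fraction $2^{-k}$ of its inputs; this is the minimum distance of the Reed--Muller code \cite{MS77}. Thus
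$$
\Pr(\Pi'\ne0)\ge2^{-2j-1}\Pr(X>0).
$$

\emph{Existence of a chain.} We finish with the second moment method. Take two independent uniformly random regular chains, and let $H$ be the set of indices at which they agree. Then
\begin{equation}\label{eq:second}
\frac{\E X^2}{(\E X)^2}=\E\,(2q)^{-|H|}\le\sum_{J\subseteq\{1,\dots,j\}}(2q)^{-|J|}\Pr(J\subseteq H).
\end{equation}
Let $|J|=r$, and let $g_0,\dots,g_r\ge1$ be the gaps between consecutive elements of $J\cup\{0,j+1\}$. The restriction of a random regular chain to $J$ is uniform over $d!/\prod_s(g_sb)!$ possibilities. By log-convexity of the factorial, the product $\prod_s(g_sb)!$ is largest when all the gaps but one equal $1$. Therefore
$$
\Pr(J\subseteq H)\le\frac{(b!)^r(d-rb)!}{d!}=\prod_{i=0}^{r-1}\binom{d-ib}{b}^{-1}\le K^{-r/j}\le q^r .
$$
The second inequality holds because the factors of $K$ decrease with $i$. Each term of (\ref{eq:second}) is thus at most $1$. By the Cauchy--Schwarz inequality, $\Pr(X>0)\ge(\E X)^2/\E X^2\ge2^{-j}$, as required.
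\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Let $D_t(i)$ be the number of errors of Hamming weight $i$ after update $t$. We prove that errors can wait at one weight or climb to a higher one, and then alternate these two steps. Both steps are conditional on the history up to update $t$. We use the Chernoff bound in the following form: a binomial variable of mean at least $\nu$ is below $\nu/2$ with probability at most $\ee^{-\nu/8}$.

\emph{Waiting.} We claim that $D_{t+s}(i)$ stochastically dominates a binomial variable with parameters $D_t(i)$ and $q^s$. Condition on $M_{t+1}$ at the weights below $i$. By (\ref{eq:coord}), the current errors of weight $i$ remain errors independently, each with probability $q$ or $1-q\ge q$. Iterating $s$ times proves the claim.

\emph{Climbing.} Let $b,r\ge1$ be integers with $2rb\le n-i$ and $qD_t(i)\ge r$, and put $B=\binom{n-i}{b}$. We claim that
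\begin{equation}\label{eq:climb}
\Pr\bigl(D_{t+2}(i+b)<rB/16\bigr)\le2\ee^{-r/128}.
\end{equation}
Except with probability $\ee^{-r/4}$, there is a set $U$ of $r$ current errors of weight $i$ on which $Y_{t+1}=1$. Choose it using only $e_t$ and $Y_{t+1}$. Call $w$ \emph{private} to $u\in U$ if $u$ is the only element of $U$ with $u\le w$.

Each $u\in U$ lies below $B$ inputs of weight $i+b$. Any other $u'\in U$ lies below at most a fraction $b/(n-i)$ of these, because $u'$ has a $1$ where $u$ has a $0$. Hence at least $B/2$ of them are private to $u$.

Now condition on all the variables of updates $t+1$ and $t+2$, except the $R_{t+1}(u)$ with $u\in U$ and the $M_{t+2}(w)$ with $w$ private to some element of $U$. Let $y$ have weight $i+b$ and be private to $u$. The value $e_{t+2}(y)$ depends only on variables at inputs $w\le y$. Among the remaining variables, it therefore depends only on those at inputs private to $u$. By (\ref{eq:matrix}), it is an affine function of $R_{t+1}(u)$ with coefficient
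$$
\bigl((\A+\T M_{t+2})\T\bigr)_{y,u}=1+\sum_{u\le w\le y}M_{t+2}(w).
$$
Every $w$ in this sum is private to $u$, so its terms are still independent Bernoulli variables of mean $q$. The coefficient equals $1$ with probability $\frac12(1+(1-2q)^{2^b})\ge\frac12$. As $R_{t+1}(u)$ is an independent uniform bit, $e_{t+2}(y)=1$ with probability at least $\frac14$.

Let $V_u$ count the inputs of weight $i+b$ that are private to $u$ and are errors after update $t+2$. We have shown that the $V_u$ are conditionally independent, take values in $[0,B]$, and have means at least $B/8$. Hoeffding's inequality gives $\sum_uV_u\ge rB/16$ except with probability $\ee^{-r/128}$. This proves (\ref{eq:climb}).

\emph{The schedule.} Put $\gamma=\lambda/\ln n\le C$, so that $q=n^{-\gamma}$. We define a deterministic sequence of triples $(t,i,\eta)$ with $\epsilon\le\eta<1+\epsilon$, starting from $(0,\lceil C\rceil+1,\epsilon)$. As long as $i\le(1-\epsilon)n$, the next triple is
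$$
(t+s+2,\ i+b,\ \eta'),\qquad \eta'=\eta+b-(s+1)\gamma-3\epsilon ,
$$
where the integers $b$ and $s$ are chosen as follows.
\begin{itemize}
\item If $\gamma+3\epsilon\le1$, take $b=1$ and the least $s\ge0$ for which $\eta'<1+\epsilon$. Then $\eta'\ge\epsilon$, since the value at $s=0$ is at least $\eta$ and each increment of $s$ subtracts $\gamma\le1$.
\item If $\gamma+3\epsilon>1$, take $s=0$ and the unique integer $b$ for which $\epsilon\le\eta'<1+\epsilon$. Then $1\le b\le C+2$.
\end{itemize}
Call a triple \emph{good} if $qD_t(i)\ge n^\eta$. The first triple is good with high probability, because $D_0(i)$ is binomial with mean $\frac12\binom ni=\Omega(n^{C+1})$.

Suppose that $(t,i,\eta)$ is good and is not the last triple. Let $r=\lfloor n^{\min(\eta,1-\epsilon)}\rfloor$. For large $n$, depending only on $C$ and $\epsilon$, the hypotheses of the climbing step hold, and
$$
r\ge\tfrac12n^{\epsilon},\qquad r\ge\tfrac12n^{\eta-2\epsilon},\qquad B\ge(\epsilon n/b)^b\ge64\,n^{b-\epsilon}.
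$$
It follows that $q^{s+1}rB/32\ge n^{\eta'}\ge n^\epsilon$. Apply the climbing step, and then the waiting step for $s$ updates. Except with probability $\ee^{-\Omega(n^\epsilon)}$, we obtain $D_{t+s+2}(i+b)\ge q^srB/32$, so the next triple is good. There are at most $n$ stages, so all the triples are good with high probability.

\emph{Counting the updates.} Let $J\le n$ be the number of stages, and let $S$ be the sum of $s+1$ over the stages. The last triple has time $S+J$. If it is good, then $\tau>S+J$. Summing the recurrence for $\eta$ gives
$$
\gamma S\ge(1-\epsilon)n-3\epsilon J-O(1)\ge(1-5\epsilon)n
$$
for large $n$. Since $n/\gamma\ge L$, we have $S\ge(1-5\epsilon)L$. In the first case of the schedule $J\ge(1-\epsilon)n-O(1)$, and in the second $J=S$. In both cases $J\ge(1-5\epsilon)\min(L,n)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
We pass to coherent states and use the standard dual bound for state discrimination \cite{YKL75}. Let $s=m+m^{2/3}$ and
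$$
\ket{\Gamma_f}=\bigoplus_{k\ge0}\sqrt{\frac{\ee^{-s}s^k}{k!}}\ \ket{\psi_f}^{\otimes k}.
$$
By Chebyshev's inequality, measuring $k$ produces at least $m$ copies of $\ket{\psi_f}$ with probability $1-o(1)$. It is therefore enough to bound the probability of identifying $f$ from $\ket{\Gamma_f}$.

If $f$ and $g$ differ at $\Delta$ inputs, then $\langle\psi_f|\psi_g\rangle=1-\Delta/N$. Hence $\langle\Gamma_f|\Gamma_g\rangle=\omega^\Delta$, where $\omega=\ee^{-s/N}$. Choose $\theta\in[0,\pi/4]$ with $\cos2\theta=\omega$, and put
$$
\ket{\phi_b}=\cos\theta\ket0+(-1)^b\sin\theta\ket1,\qquad \ket{\Phi_f}=\bigotimes_{x\in\B^n}\ket{\phi_{f(x)}}.
$$
The families $\ket{\Gamma_f}$ and $\ket{\Phi_f}$ have the same inner products. They are thus related by an isometry and have the same optimal success probability.

Let $\sigma=(\cos\theta+\sin\theta)\operatorname{diag}(\cos\theta,\sin\theta)$. The Cauchy--Schwarz inequality gives $\ket{\phi_b}\bra{\phi_b}\preceq\sigma$ for both values of $b$. Hence $\ket{\Phi_f}\bra{\Phi_f}\preceq\sigma^{\otimes N}$ for every $f$. Any measurement $\{F_f\}$ therefore succeeds with probability
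$$
2^{-N}\sum_f\bra{\Phi_f}F_f\ket{\Phi_f}\le\left(\frac{\operatorname{tr}\sigma}2\right)^N=\left(\frac{1+\sqrt{1-\omega^2}}2\right)^N\le\exp\left(-\frac{N\omega^2}4\right).
$$
Finally, $m^{2/3}=o(N)$, so $N\omega^2=N\ee^{-2s/N}\to\ee^{-z}$.
\end{proof}

\end{document}
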